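\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ARL}{\mathsf{ARL}}
\newcommand{\KL}{\mathcal K}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}

\begin{document}
\title{Exact Average Run Length Asymptotics for\\ Window-Limited Detection of Correlation Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the false alarms of the sum-type and max-type procedures of Gao, Xie and Li, which compare sliding-window correlation matrices with a reference matrix. We determine the average run length (ARL) up to a factor $1+o(1)$, including the effect of reusing a finite reference sample. In fixed dimension, for Gaussian data and a window size of the order of the threshold, this is done for both procedures and every nonsingular correlation matrix. For the max-type procedure with independent coordinates the result is uniform in the dimension. In growing dimension $p$ we give an explicit formula for the sum-type procedure when the coordinates form i.i.d.\ blocks. It needs no moment assumption if the window size is bounded. For independent Gaussian coordinates and a reference sample of size $H+1$, false alarms come from windows of three observations, and the ARL at threshold $b$ is asymptotic to an explicit multiple of $\exp\{(1+2/H)(2b-p^2)/p\}$, whatever the window size. In both regimes the log ARL grows linearly in the threshold, so the existing approximation, which is quadratic, fails even on the logarithmic scale.
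\end{abstract}

\section{Introduction}

A sequential change detector is calibrated through its average run length, the mean time to an alarm when no change occurs. Simulating a long run length is expensive, so thresholds are often taken from an asymptotic formula. For changes in the correlation matrix of a data stream, \citet{GXL} proposed two window-limited procedures, WL-Sum and WL-Max. Their main theorem is a formula of this kind. Its derivation reduces the statistic to one matrix entry at one window length and then replaces its tail by a Gaussian tail. It also leaves out the dependence caused by comparing every window with the same reference sample.

When the pre-change parameters are known, the false alarms of scan statistics are well understood. The description of a cluster of alarms by local random walks appears in \citet{SV} and \citet{SY}. The result closest to our first theorem is that of \citet{CL}, who used saddlepoint expansions to obtain an exponential limit law for scans of the form $n\,g(\text{window mean})$ with a fixed function $g$. \citet{FS} combined declumping with Stein's method, and \citet{KW} showed that the window lengths responsible for the maximum of a multiscale scan depend on the data distribution. These results do not give the ARL of a rule with a reference sample. The function $g$ is then random, and the mean run length can be dominated by exponentially unlikely references. The practical importance of estimated parameters is well known for control charts \citep{JJCW}; see \citet{RX} for a recent analysis that conditions on the reference block.

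In high dimensions, \citet{LL} derived a Gaussian-type ARL formula for a different statistic, a weighted U-statistic on one long window, under fourth-moment and trace conditions. \citet{BCLQ} control the false alarm probability of a spectral procedure through a Brownian limit. \citet{Jiang} applied Poisson approximation to the largest sample correlation, and \citet{BFH} monitor that quantity over independent batches. We know of no proved first-order ARL formula for WL-Sum or WL-Max.

We make three contributions. First, Theorem~\ref{thm:fixed} gives the ARL of both procedures in fixed dimension for Gaussian data with an arbitrary nonsingular correlation matrix. The proof is uniform over reference samples. It does not require the most likely route to an alarm to be unique or nondegenerate, because each cluster of alarms is represented by its shortest window. Second, Theorem~\ref{thm:high} gives an explicit formula for WL-Sum in growing dimension for non-Gaussian data, with any reference size $H\ge2$. Third, we deduce that the approximation of \citet{GXL} has the wrong exponential order in both regimes.

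Section~\ref{sec:setup} describes the model and Section~\ref{sec:proc} the procedures. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their limits. The proofs are in the Supplementary Material.

\paragraph{Notation.}
All probabilities are computed under no change. We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the Euclidean or Frobenius norm and inner product, and $\|\cdot\|_r$ for the $L^r$ norm. The correlation matrix of a covariance matrix $\Sigma$ is $\corr\Sigma$. The relation $x\sim y$ means $x/y\to1$. The positive constants $c,C$ may change from line to line and depend only on quantities that are held fixed.

\section{Problem Setup and Preliminaries}\label{sec:setup}

\subsection{Problem Setup}

Let $x_t\in\mathbb R^p$ be i.i.d.\ with a Lebesgue density. The reference sample is $x_{-H},\dots,x_0$, where $H\ge2$, and $B$ denotes its sample correlation matrix. A \emph{window of order $n$} is a set $I=\{t-n,\dots,t\}$ of $n+1$ consecutive times. Its sample covariance matrix is
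\[
\hat\Sigma_I=\frac1n\sum_{s\in I}(x_s-\bar x_I)(x_s-\bar x_I)^\top .
\]
The statistics below do not depend on the location or scale of any coordinate.

\subsection{Performance Measures}

For a stopping time $T$, let $\ARL(T)=\E[T]$. The expectation is over both the reference sample and the monitored data. We also describe the law of $T$ given the reference sample, which is what a user with one fixed reference sample experiences.

\section{Online Detection Procedure}\label{sec:proc}

We recall the rules of \citet{GXL}. Define
\[
g_B(\Sigma)=\sum_{i<j}\{(\corr\Sigma)_{ij}-B_{ij}\}^2
\qquad\text{or}\qquad
g_B(\Sigma)=\max_{i<j}\{(\corr\Sigma)_{ij}-B_{ij}\}^2
\]
for WL-Sum and WL-Max, respectively. Put $N=p(p-1)/2$ in the first case and $N=1$ in the second, so that $g_B\le4N$. For a window $I$ of order $n$, let
\[
S_I=c_n\,g_B(\hat\Sigma_I),\qquad c_n=\frac{nH}{n+H}.
\]
Given a window size $w\ge2$, let $S_t$ be the maximum of $S_I$ over windows $I\subset[1,t]$ that end at $t$ and have order $1\le n\le w$. The stopping time is $T=\inf\{t:S_t\ge b\}$.

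Theorem 4.2 of \citet{GXL} asserts that, as $b\to\infty$,
\begin{equation}\label{eq:old}
\ARL(T)\sim\frac{(2\pi/\kappa)^{1/2}e^{\kappa/2}}{2\int_{2b/(\sigma\sqrt w)}^{2b/\sigma}y\zeta^2(y)\,dy},
\qquad \kappa=\frac{(b-\mu)^2}{\sigma^2}.
\end{equation}
Here $\mu$ and $\sigma^2$ are the mean and variance of $S_t$, and $\zeta$ is Siegmund's overshoot function. The hypotheses are finite fourth moments and four localization conditions, which are said to hold for Gaussian data.

\begin{remark}[Admissible thresholds]\label{rem:finite}
Since $S_t\le4Nw$, the limit $b\to\infty$ requires $w$ or $p$ to grow. We treat both possibilities. Moreover, if $H\ge p$, the data are nondegenerate Gaussian and $b>Nc_w$, then $\ARL(T)=\infty$. Indeed, $g_B\le N(1+\max_{i<j}|B_{ij}|)^2$, and $B$ falls in any neighborhood of $\Id$ with positive probability.
\end{remark}

\section{Theoretical Analysis}\label{sec:theory}

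\subsection{Fixed Dimension}

In this subsection the data are Gaussian with a fixed nonsingular correlation matrix $R_0$. For some fixed $K<\infty$ and $\varepsilon>0$, we let
\begin{equation}\label{eq:regime}
b\to\infty,\qquad w\le Kb,\qquad b\le(1-\varepsilon)Nc_w .
\end{equation}
By Remark~\ref{rem:finite}, the last condition is necessary up to the factor $1-\varepsilon$. The choice $H=w$ made by \citet{GXL} is allowed, and their delay analysis also asks for $w$ of order at least $b$.

To first order, adding an observation $x$ to a window of order $n$ with sample covariance $\Sigma$ changes the statistic by
\[
D(x)=(c_n/n)^2g_B(\Sigma)+(c_n/n)\,x^\top\nabla g_B(\Sigma)\,x .
\]
The gradient exists for almost every $\Sigma$. Let $W$ be a two-sided random walk with $W(0)=0$. Its steps to the right are $D(x)$ with $x$ drawn from $\mathcal N(0,R_0)$. Its steps to the left are $-D(x)$ with $x$ drawn from $\mathcal N(0,\Sigma)$. Let $W'$ be an independent copy of $W$, and set
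\[
\mathcal C=\{(i,j)\in\mathbb Z^2:i+j<0\}\cup\{(i,-i):i\ge1\}.
\]
For a correlation matrix $B$, define
\begin{equation}\label{eq:Lambda}
\Lambda(B)=\sum_{n=p}^w\P\Big(b\le c_ng_B(\Sigma)<b-\sup_{(i,j)\in\mathcal C}\{W(i)+W'(j)\}\Big).
\end{equation}
In the $n$th term, $n\Sigma$ is Wishart with $n$ degrees of freedom and scale $R_0$, and the walks are generated given $\Sigma$. Finally, put
\[
\KL(\Sigma)=\tfrac12\{\operatorname{tr}(R_0^{-1}\Sigma)-p-\log\det(R_0^{-1}\Sigma)\}.
\]
When $w/b\to\omega$ and $b/H\to\tau$, let
\begin{equation}\label{eq:Theta}
\Theta(B)=\min\Big\{\nu\KL(\Sigma):\ 0<\nu\le\omega,\ \Sigma\succ0,\ \frac{\nu}{1+\tau\nu}\,g_B(\Sigma)\ge1\Big\}.
\end{equation}

\begin{theorem}[ARL for Gaussian data]\label{thm:fixed}
Assume \eqref{eq:regime}.

\noindent{\rm(a)} Let $p\ge2$ be fixed and let $T$ be either stopping time. Then $\Lambda(B)T$ converges in law to a standard exponential variable, and
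\[
\ARL(T)\sim\E[1/\Lambda(B)].
\]
If $w/b\to\omega$ and $b/H\to\tau$, then
\[
b^{-1}\log\ARL(T)\to\max_{\Sigma\succ0}\{\Theta(\corr\Sigma)-\KL(\Sigma)/\tau\}\in(0,\infty).
\]
For $\tau=0$ the limit is $\Theta(R_0)$.

\noindent{\rm(b)} Let $T$ be WL-Max and $R_0=\Id$. Write $\Lambda_2(\beta)$ for the rate \eqref{eq:Lambda} in dimension two with $B_{12}=\beta$. For every $\delta>0$, uniformly in $p\ge2$,
\[
\ARL(T)=(1+o(1))\,\E\Big[\Big(\sum_{i<j}\Lambda_2(B_{ij})\Big)^{-1}\Big]+O(e^{\delta b}).
\]
\end{theorem}

The last term in (b) is negligible whenever the ARL is exponentially large in $b$. This includes all $p\le e^{cb}$ for a small $c>0$. In that range $\max|B_{ij}|\le1/(2\sqrt K)$ with probability tending to one, and then the sum of the rates is exponentially small.

\begin{remark}[Four moments do not suffice]\label{rem:t}
Let the coordinates be independent $t_5$ variables, with $p$ fixed, and assume \eqref{eq:regime}. For every $B$, some $e\in\{-1,1\}^p$ satisfies $g_B(ee^\top)\ge N$. For the sum this follows by averaging over $e$, and for the maximum one takes $e_1e_2B_{12}\le0$. With probability at least $cw^{-5p}$, a window of order $w$ has a first observation whose $i$th coordinate times $e_i$ exceeds $w$ for every $i$, while the other observations have sum of squares $O(w)$. Its correlation matrix is then $ee^\top+o(1)$, which raises an alarm. Hence $\ARL(T)=O(b^{5p+1})$. In fixed dimension, no exponential formula can hold under a fourth-moment condition alone.
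\end{remark}

\subsection{Growing Dimension}

We now consider WL-Sum as $p\to\infty$.

\begin{assumption}\label{ass:block}
The vector $x_t$ consists of $L=p/m$ independent blocks. Each block has the same fixed law $F$ on $\mathbb R^m$, and $F$ has a density.
\end{assumption}

For a window $I$ of order $n$, let $P$ be the projection onto $\mathbf1^\perp\subset\mathbb R^{n+1}$. Let $u_i\in\mathbf1^\perp$ be the vector of values of coordinate $i$ in $I$, centered and scaled to unit length. Define $v_i$ in the same way from the reference sample. Then $(\corr\hat\Sigma_I)_{ij}=\ip{u_i}{u_j}$ and $B_{ij}=\ip{v_i}{v_j}$. Set
\[
M_I=\sum_{i=1}^p(u_iu_i^\top-P/n),\qquad C_I=\sum_{i=1}^pu_iv_i^\top,\qquad Q=\frac{\|B\|^2-p^2/H}{p}.
\]
The matrix $M_I$ lies in the space $\mathcal V_n$ of symmetric traceless matrices that annihilate $\mathbf1$. The next lemma uses the duality between the independence statistic of \citet{Schott} and the uniformity statistic of \citet{Bingham}.

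\begin{lemma}\label{lem:dual}
For every window $I$ of order $n$,
\begin{equation}\label{eq:dual}
S_I=\frac{p^2}2+\frac{c_n}2\big(\|M_I\|^2-2\|C_I\|^2+pQ\big).
\end{equation}
Under Assumption~\ref{ass:block} and for $n\ge2$, $M_I/\sqrt p$ has mean zero and a nonsingular covariance $\Omega_n$ on $\mathcal V_n$. Its eigenvalues $\lambda_{n,1},\lambda_{n,2}$ have multiplicities $d_{n,1}=n$ and $d_{n,2}=(n+1)(n-2)/2$, and they satisfy
\begin{align*}
d_{n,1}\lambda_{n,1}&=\frac1{m(n-1)}\sum_{a,a'=1}^m\E\Big[(n+1)\sum_{t\in I}u_{at}^2u_{a't}^2-1\Big],\\
d_{n,1}\lambda_{n,1}+d_{n,2}\lambda_{n,2}&=\frac1m\sum_{a,a'=1}^m\big(\E\ip{u_a}{u_{a'}}^2-1/n\big)\le m .
\end{align*}
For distinct windows $I,I'$ of order at least two, $(M_I,M_{I'})$ has a nonsingular covariance.
\end{lemma}

Set $\lambda_{2,2}=0$ and $\lambda_n=\max(\lambda_{n,1},\lambda_{n,2})$. With independent chi-square variables, define
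\[
Q_n=\lambda_{n,1}\chi^2_{d_{n,1}}+\lambda_{n,2}\chi^2_{d_{n,2}},\qquad
\gamma_n=\frac1m\sum_{a,a'=1}^m\E\ip{u_a}{u_{a'}}\;\E\ip{v_a}{v_{a'}} .
\]
Let $\ell$ be the largest maximizer of $n\lambda_n$ over $2\le n\le w$. It exists and stays bounded under the conditions below. Write $b=p^2/2+pz$ and put
\begin{equation}\label{eq:Gamma}
\Gamma(q)=\sum_{n=2}^{\ell}\P\Big(Q_n\ge\frac{2z}{c_n}\Big)\Big(1+\frac{2\gamma_n}{nH\lambda_n}\Big)^{-nH/2}e^{q/(2\lambda_n)} .
\end{equation}

\begin{theorem}[ARL in growing dimension]\label{thm:high}
Let Assumption~\ref{ass:block} hold, and let $p\to\infty$, $z\to\infty$ and $z=o(p^{1/3})$. Let $H\ge2$ depend on $p$ in any way. Suppose that one of the following holds:
\begin{enumerate}
\item[\rm(i)] $w$ is bounded, with no moment condition on $F$;
\item[\rm(ii)] $F$ has finite fourth moments and $wz=o(p)$;
\item[\rm(iii)] $F$ is sub-Gaussian and $w$ is arbitrary, possibly infinite.
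\end{enumerate}
Then for WL-Sum, $\Gamma(Q)T$ converges in law to a standard exponential variable, and
\[
\ARL(T)\sim\E[1/\Gamma(Q_H)].
\]
With probability tending to one, the first alarm comes from a window of order at most $\ell$.
\end{theorem}

For independent coordinates, the term $n=2$ in \eqref{eq:Gamma} does not depend on $F$. Let $k_n=(n+1)\E\sum_tu_{1t}^4$ be the expected sample kurtosis of $n+1$ observations.

\begin{corollary}[Three-point windows]\label{cor}
In Theorem~\ref{thm:high}, let $m=1$. Suppose that $k_3>5/3$, $k_4>11/8$ and $k_n<(n+1)/2$ for all $n\ge3$. Then $\ell=2$ and
\begin{equation}\label{eq:closed}
\ARL(T)\sim A_H\exp\Big\{\Big(1+\frac2H\Big)\frac{2b-p^2}p\Big\},\qquad A_H=\Big(1+\frac4H\Big)^H\E e^{-2Q_H}.
\end{equation}
Here $A_H\to e^2$ as $H\to\infty$. Gaussian data satisfy the kurtosis conditions, with
\[
A_H=\Big(1+\frac4H\Big)^H\Big(1+\frac8{H(H+2)}\Big)^{-(H-1)(H+2)/4}.
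\]
Without the kurtosis conditions, the right side of \eqref{eq:closed} remains an asymptotic upper bound.
\end{corollary}

Under the conditions of the corollary, a target ARL of $\gamma\to\infty$ with $\log\gamma=o(p^{1/3})$ is attained to first order by the threshold $b=p^2/2+pH\log(\gamma/A_H)/(2H+4)$.

\begin{remark}[Comparison with \eqref{eq:old}]
The function $\zeta$ is bounded and $\zeta(y)=O(y^{-2})$, so the right side of \eqref{eq:old} is at least $c\kappa^{-1/2}e^{\kappa/2}$. In Theorem~\ref{thm:fixed}(a), the variables $S_I$ have uniformly exponential tails by \eqref{eq:corrtail} below, so $\E S_t^2=O(\log^2b)$. Formula \eqref{eq:old} then predicts $\log\ARL\ge cb^2/\log^2b$, while the true order is $b$. In Theorem~\ref{thm:high}(i), identity \eqref{eq:dual} gives $\E(S_t-p^2/2)^2=O(p^2)$. Formula \eqref{eq:old} then predicts $\log\ARL\ge cz^2$, while the true order is $z$.
\end{remark}

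\section{Discussions and Conclusion}\label{sec:disc}

We have obtained the first-order ARL and the limiting run length distribution both when the window grows and when the dimension grows. In each case the run length is asymptotically exponential given the reference sample, and the ARL is the mean of the reciprocal conditional rate. Corollary~\ref{cor} suggests leaving very short windows out of WL-Sum in high dimensions, since they determine the threshold but carry little evidence of a change.

Some cases remain open. Theorem~\ref{thm:fixed} does not cover $w/b\to\infty$ or light-tailed non-Gaussian data. Theorem~\ref{thm:high} does not cover general dependence between coordinates. The results are asymptotic, and we have not assessed their numerical accuracy. In particular, for moderate $z$ the orders $n>\ell$ omitted from \eqref{eq:Gamma} can still matter.

\appendix
\section*{Supplementary Material}
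\section{Proofs}

Throughout, $E_I=\{S_I\ge b\}$.

\subsection{Published results used}

Besides textbook concentration and large deviation theorems, we use three results.

\step{Poisson approximation} \citep[Theorem 1]{AGG}. Let finitely many events $A_\alpha$ have probabilities $\pi_\alpha$. Suppose each $A_\alpha$ is independent of the family indexed outside a set $\mathcal B_\alpha\ni\alpha$. Then
\begin{equation}\label{eq:AGG}
\Big|\P(\text{no }A_\alpha\text{ occurs})-e^{-\sum\pi_\alpha}\Big|
\le\sum_\alpha\Big\{\sum_{\beta\in\mathcal B_\alpha}\pi_\alpha\pi_\beta+\sum_{\beta\in\mathcal B_\alpha\setminus\{\alpha\}}\P(A_\alpha\cap A_\beta)\Big\}.
\end{equation}

\step{Gaussian coupling} \citep[Theorem 1.1, with Strassen's theorem]{Z}. Let $X$ be a sum of independent centered vectors in $\mathbb R^d$, each of norm at most $s$. For every $y>0$, $X$ can be coupled with a centered Gaussian vector $Z$ of the same covariance so that
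\begin{equation}\label{eq:Z}
\P(\|X-Z\|>y)\le C_d\exp\{-y/(C_ds)\}.
\end{equation}

\step{Moment inequalities} \citep[Theorem 3.2 and Corollary 2.2]{GLZ}, combined with the decoupling inequality of \citet{PM}. Let $X_k,X_k'$, $k\le L$, be i.i.d. Let $h$ be a bounded symmetric kernel with $\E h(x,X_1)=0$, and let $\|h\|_{\rm op}$ be its norm as an operator on $L^2$. For $r\ge2$,
\begin{multline}\label{eq:GLZ}
\Big\|\sum_{k<l}h(X_k,X_l)\Big\|_r\le C\Big\{\sqrt rL\|h\|_2+rL\|h\|_{\rm op}\\
+r^{3/2}\sqrt L\sup_x\|h(x,\cdot)\|_2+r^2\big\|\max_{k,l}|h(X_k,X_l')|\big\|_r\Big\}.
\end{multline}
For independent $Y_k\ge0$, we also have $\|\sum Y_k\|_r\le C(\sum\E Y_k+r\|\max Y_k\|_r)$. Both constants are universal.

\subsection{Proof of Theorem~\ref{thm:fixed}}

We may assume that $x_t$ has law $\mathcal N(0,R_0)$. Until Step 7, $B$ is a deterministic correlation matrix that may depend on $b$. For convenience we extend the monitored sequence to an i.i.d.\ sequence indexed by $\mathbb Z$. By \eqref{eq:regime}, $w,H\ge b/N$. Only orders $n\ge b/(4N)$ can raise an alarm, and for such $n\le w$ the ratio $c_n/n$ is bounded away from zero.

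Write $I'\prec I$ if $I'$ has smaller order than $I$, or has the same order and ends earlier. Define
\[
E_I^\circ=E_I\setminus\bigcup\{E_{I'}:I'\prec I,\ I'\cap I\ne\emptyset\}.
\]
Let $\Pi=\sum\P(E_I)$ and $\Pi^\circ=\sum\P(E_I^\circ)$, where each sum has one window of each order $n\le w$. Clearly $\Lambda\le\Pi$. We have $\P(T\le t)\le t\Pi$, and some order has alarm probability at least $\Pi/w$. Using disjoint windows of that order for the upper bound, we get
\begin{equation}\label{eq:crude}
1/(2\Pi)\le\E T\le w(w+1)/\Pi .
\end{equation}

Steps 1--5 show that, for each $\delta>0$,
\begin{equation}\label{eq:local}
\Pi^\circ\sim\Lambda\quad\text{and}\quad\Pi\le C\Lambda,\qquad\text{uniformly over $B$ with }\Lambda(B)\le e^{-\delta b}.
\end{equation}
By compactness, it suffices to consider sequences along which $B\to B_\infty$, $w/b\to\omega$ and $b/H\to\tau$. Write $g=g_{B_\infty}$, $\Theta=\Theta(B_\infty)$ and $\bar c(\nu)=\nu/(1+\tau\nu)$.

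\step{Step 1: the exponent.}
By Remark~\ref{rem:t} and \eqref{eq:regime}, $\bar c(\omega)g(ee^\top)>1$ for some sign vector $e$. So the feasible set in \eqref{eq:Theta} is nonempty. Since $\KL$ has compact sublevel sets, the minimizers form a nonempty compact set $\mathcal M$.

If we keep the diagonal of $\Sigma$ and replace $\corr\Sigma-B_\infty$ by $(1+s)(\corr\Sigma-B_\infty)$, then $g$ is multiplied by $(1+s)^2$. Hence every feasible point is a limit of strictly feasible points. By Cram\'er's theorem, $\hat\Sigma_I$ satisfies a large deviation principle with speed $n$ and rate $\KL$. Therefore
\begin{equation}\label{eq:LD}
\Pi=e^{-b\Theta+o(b)} .
\end{equation}
Let $U$ be any neighborhood of $\mathcal M$. By compactness, for large $b$ an alarm with $(n/b,\hat\Sigma_I)\notin U$ has $(n/b)\KL(\hat\Sigma_I)\ge\Theta+c$. Such alarms contribute $o(\Pi)$ to $\Pi$.

In Steps 2--4 we assume $\Theta>0$.

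\step{Step 2: shorter windows have smaller statistics.}
Let $(\nu,\Sigma^*)\in\mathcal M$. Then $\Sigma^*\ne R_0$, so $\nabla\KL(\Sigma^*)\ne0$ and the constraint on $g$ is active. For WL-Sum, the Lagrange condition gives $\nabla\KL(\Sigma^*)=\mu^*\nabla g(\Sigma^*)$ with $\mu^*>0$. For WL-Max, the same condition holds for each squared entry that attains the maximum. The gradient of the $(i,j)$ squared entry has off-diagonal support $\{(i,j),(j,i)\}$, so only one pair attains the maximum. In both cases, for large $b$, $g_B$ is smooth in a fixed neighborhood of $\Sigma^*$ and its derivatives converge to those of $g$.

Convexity of $\KL$ gives $\ip{\nabla\KL(\Sigma^*)}{R_0-\Sigma^*}\le-\KL(\Sigma^*)<0$. So on a small compact neighborhood $U$ of $\mathcal M$, for large $b$,
\begin{equation}\label{eq:inward}
\KL(\Sigma)\ge c,\qquad g_B(\Sigma)\ge c,\qquad\ip{\nabla g_B(\Sigma)}{R_0-\Sigma}\le-c .
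\end{equation}

Let $I'\prec I$ be overlapping windows of orders $n'\ge b/(4N)$ and $n\le w$. Put
\[
a=|I\setminus I'|,\qquad a'=|I'\setminus I|\le a,\qquad\alpha=a'/n'\le1,\qquad\Sigma_\alpha=(1-\alpha)\Sigma+\alpha R_0 .
\]
We claim that, after shrinking $U$, there is $c_0>0$ such that
\begin{equation}\label{eq:drift}
c_{n'}g_B(\Sigma_\alpha)\le c_ng_B(\Sigma)-c_0a
\qquad\text{whenever }(n/b,\Sigma)\in U\text{ and }c_ng_B(\Sigma)\ge b .
\end{equation}
First let $a\le\delta_0b$, with $\delta_0$ small. Then \eqref{eq:inward} gives $g_B(\Sigma_\alpha)\le g_B(\Sigma)-c\alpha$. Also $c_{n'}\le c_n-c(a-a')$. Together these give \eqref{eq:drift}.

Next let $a>\delta_0b$. Since $n'(1-\alpha)=n-a$, convexity gives
\[
(n'/b)\KL(\Sigma_\alpha)\le\{(n-a)/b\}\KL(\Sigma)\le\Theta-c
\]
once $U$ is small enough. The set $\{(\nu',\Sigma'):1/(4N)\le\nu'\le\omega,\ \nu'\KL(\Sigma')\le\Theta-c\}$ is compact and contains no feasible point. So $\bar c(\nu')g(\Sigma')$ stays below a constant less than one on it. Hence $c_{n'}g_B(\Sigma_\alpha)\le(1-c)b$ for large $b$. This gives \eqref{eq:drift}, because $a\le Kb$.

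\step{Step 3: the overshoot is tight.}
We show that
\begin{equation}\label{eq:over}
\P\big((n/b,\hat\Sigma_I)\in U,\ S_I\ge b+y\big)\le Ce^{-cy}\P(E_I),\qquad y\ge0 .
\end{equation}
We may assume $y\le Cb$. Apply the map $\Sigma\mapsto\Sigma_\alpha$, now with $\alpha=c'y/b\le1/2$. The function $g_B$ is Lipschitz on compact sets of positive definite matrices. So for small $c'$, the map sends the event in \eqref{eq:over} into $E_I$. Its Jacobian is bounded below. The density of $\hat\Sigma_I$ is proportional to $(\det\Sigma)^{-(p+1)/2}e^{-n\KL(\Sigma)}$, and $n\KL(\Sigma_\alpha)\le n\KL(\Sigma)-cy$. A change of variables proves \eqref{eq:over}.

\step{Step 4: the local random walks.}
Condition on $\hat\Sigma_I=\Sigma$, where $(n/b,\Sigma)\in U$ and $0\le S_I-b\le y$ for a fixed $y$. By rotation invariance, the conditional law of the data in $I$ is that of
\[
x_t=\bar x+\Sigma^{1/2}\hat\Sigma_\epsilon^{-1/2}(\epsilon_t-\bar\epsilon),\qquad t\in I .
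\]
Here the $\epsilon_t$ are standard Gaussian vectors with sample mean $\bar\epsilon$ and sample covariance $\hat\Sigma_\epsilon$. The vector $\bar x$ is independent of them, with law $\mathcal N(0,R_0/(n+1))$. The data outside $I$ keep their law.

Put $\tilde x_t=x_t-\bar x$ and $d=\sum_{I'\setminus I}\tilde x_t-\sum_{I\setminus I'}\tilde x_t$. Then
\begin{equation}\label{eq:update}
n'(\hat\Sigma_{I'}-\Sigma)=\sum_{I'\setminus I}(\tilde x_t\tilde x_t^\top-\Sigma)-\sum_{I\setminus I'}(\tilde x_t\tilde x_t^\top-\Sigma)-\frac{dd^\top}{n'+1}.
\end{equation}
Fix a small $\delta_1>0$. Since $a'\le a\le n$, Bernstein's inequality shows that the following hold outside an event of probability $Ce^{-ca}$:
\begin{itemize}
\item $\bar x$, $\bar\epsilon$ and $\hat\Sigma_\epsilon-\Id$ have norm at most $\delta_1$;
\item the centered sums of $(\epsilon_t,\epsilon_t\epsilon_t^\top)$ over $I\setminus I'$ and of $(x_t,x_tx_t^\top)$ over $I'\setminus I$ have norm at most $\delta_1a$.
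\end{itemize}
In that case \eqref{eq:update} gives $\|\hat\Sigma_{I'}-\Sigma_{a'/n'}\|\le C\delta_1a/b$, and \eqref{eq:drift} gives $S_{I'}\le S_I-c_0a/2$. There are $O(a)$ windows $I'$ for each value of $a$. So for $k>2y/c_0$, the conditional probability that some such $I'$ with $a>k$ raises an alarm is at most $Ce^{-ck}$.

The walks obey the same bound. Let $(i,j)\in\mathcal C$, $a=i^-+j^-$ and $a'=i^++j^+$. Scale invariance gives $\ip{\nabla g_B(\Sigma)}{\Sigma}=0$, so by \eqref{eq:inward},
\[
\E\{W(i)+W'(j)\}=-(a-a')(c_n/n)^2g_B(\Sigma)+a'(c_n/n)\ip{\nabla g_B(\Sigma)}{R_0-\Sigma}\le-ca .
\]
The steps are uniformly subexponential. Hence, for large $k$, the probability that $W(i)+W'(j)\ge-y$ for some $(i,j)\in\mathcal C$ with $a>k$ is at most $Ce^{-ck}$.

Write $I=\{t-n,\dots,t\}$. The windows with $a\le k$ are $I'=\{t-n-i,\dots,t+j\}$ for finitely many $(i,j)\in\mathcal C$. Taylor's formula and \eqref{eq:update} give, jointly for these windows and uniformly in $\Sigma$,
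\[
S_{I'}-S_I=W(i)+W'(j)+o_\P(1).
\]
Here the walks are built from $x_t$ outside $I$ and from $\Sigma^{1/2}\epsilon_t$ inside $I$. Each variable $W(i)+W'(j)$ is a nonconstant Gaussian polynomial, and its coefficients range over a compact set of such polynomials. Their distribution functions are therefore equicontinuous. Let $b\to\infty$ and then $k\to\infty$. We obtain, uniformly,
\begin{equation}\label{eq:cluster}
\P(E_I^\circ\mid\hat\Sigma_I=\Sigma)=\P\Big(\sup_{\mathcal C}\{W(i)+W'(j)\}<b-c_ng_B(\Sigma)\Big)+o(1).
\end{equation}

The probability on the right is at least some $c(y)>0$. To see this, note that $\nabla g_B(\Sigma)$ is nonzero and orthogonal to $\Sigma\succ0$. It thus has a positive eigenvalue, uniformly on $U$, and $D$ is unbounded above. Every sum $W(i)+W'(j)$ with $(i,j)\in\mathcal C$ contains at least one of the two steps $W(-1)$ and $W'(-1)$. With these two steps removed, the supremum is tight and independent of them. Both steps lie below any given level with probability bounded away from zero.

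Fix $y$ large. Step 1, \eqref{eq:over} and this lower bound give $\Lambda\ge c\Pi$. For every $y$, Step 1, \eqref{eq:over} and \eqref{eq:cluster} give $|\Pi^\circ-\Lambda|\le(Ce^{-cy}+o(1))\Pi$. Hence $\Pi^\circ\sim\Lambda$.

\step{Step 5: the case $\Theta=0$ cannot occur in \eqref{eq:local}.}
If $\Theta=0$, then $\bar c(\nu_0)g(R_0)=1$ for some $\nu_0\le\omega$. Replace $w$ by $w'=\lfloor\omega'b\rfloor$ with $\omega'<\nu_0$. The new exponent $\Theta'$ is positive. By the perturbation in Step 1, applied at $R_0$, the new problem is feasible and has $\Theta'<\delta$ when $\omega'$ is close to $\nu_0$. So Steps 1--4 apply to $w'$. The terms of \eqref{eq:Lambda} do not depend on $w$, and hence $\Lambda\ge e^{-b\Theta'+o(b)}$. This contradicts $\Lambda\le e^{-\delta b}$, and \eqref{eq:local} is proved.

\step{Step 6: the conditional run length.}
Suppose $\Lambda\le e^{-\delta b}$. If $E_I^\circ$ occurs for some $I\subset[1,t]$, then $T\le t$. Conversely, if $T\le t$, then $E_I^\circ$ occurs for the $\prec$-first alarm window in $[1,t]$, unless an alarm window crosses an end of $[1,t]$. That exception has probability $O(w\Pi)$.

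The event $E_I^\circ$ depends only on the data within distance $w$ of $I$. For distinct overlapping windows, $E_I^\circ$ and $E_{I'}^\circ$ are disjoint. For disjoint windows, $\P(E_I^\circ\cap E_{I'}^\circ)\le\P(E_I)\P(E_{I'})$. So \eqref{eq:AGG} gives
\begin{equation}\label{eq:poisson}
\P(T>t)=e^{-t\Pi^\circ}+O(tw\Pi^2+w\Pi).
\end{equation}
By \eqref{eq:local}, $\Lambda T$ tends to a standard exponential variable, uniformly in $B$. Disjoint time intervals of length $\lceil1/\Lambda\rceil$ contain alarm windows independently, each with probability at least $1/2$. Hence $\Lambda T$ has uniformly exponential tails, and $\E T\sim1/\Lambda$.

\step{Step 7: averaging over the reference sample.}
If $\Lambda(B)>e^{-\delta b}$, then by \eqref{eq:crude} both $\E[T\mid B]$ and $1/\Lambda(B)$ are $O(w^2e^{\delta b})$. Together with Step 6, this gives
\begin{equation}\label{eq:average}
\ARL(T)=(1+o(1))\E[1/\Lambda(B)]+O(w^2e^{\delta b})\qquad\text{for every }\delta>0 .
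\end{equation}
Pass to a subsequence with $w/b\to\omega$ and $b/H\to\tau$. Since \eqref{eq:LD} holds along every convergent sequence of matrices $B$, the function $\Theta$ is continuous and \eqref{eq:LD} is uniform in $B$. Also $B\to R_0$ in probability and $\Theta(R_0)>0$. Thus $\Lambda(B)\le e^{-cb}$ with probability tending to one. This gives the exponential limit, and it makes the last term of \eqref{eq:average} negligible for small $\delta$.

By \eqref{eq:crude}, $\ARL(T)=e^{o(b)}\E e^{b\Theta(B)}$. For $\tau>0$, Varadhan's lemma gives the logarithmic limit. For $\tau=0$, it follows from $\P(\|B-R_0\|>s)\le e^{-c(s)H}$ and the boundedness of $\Theta$. This proves (a).

\step{Step 8: part (b).}
Define $E_I$ and $E_I^\circ$ separately for each pair of coordinates, and let $\Pi,\Pi^\circ,\Lambda$ be the sums over pairs of the two-dimensional quantities. Two events $E_I,E_{I'}$ that belong to different pairs are independent. If the pairs share a coordinate, this follows by conditioning on it: the sample correlation of a standard Gaussian vector with a fixed nonconstant vector has a law that does not depend on that vector.

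Suppose $\Lambda\le e^{-\delta b}$. Then \eqref{eq:local} holds uniformly for the pairs, and therefore for the sums. Apply \eqref{eq:AGG} with neighborhoods that contain all pairs and all windows within distance $3w$. By the pairwise independence, \eqref{eq:poisson} holds with absolute constants. Hence $\E[T\mid B]\sim1/\Lambda$ as before.

Suppose $\Lambda>e^{-\delta b}$. For some order, the expected number $\pi$ of alarming pairs in one window is at least $\Lambda/w$. By the second moment method, that window raises an alarm with probability at least $\pi/(1+\pi)$. So $\E[T\mid B]=O(w^2e^{\delta b})$. This gives \eqref{eq:average} uniformly in $p$, and replacing $\delta$ by $\delta/2$ proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:dual}}

Let $A=\corr\hat\Sigma_I$. Then $S_I=c_n\|A-B\|^2/2$, and
\[
\|A\|^2=\Big\|\sum_iu_iu_i^\top\Big\|^2=p^2/n+\|M_I\|^2,\qquad\ip AB=\|C_I\|^2 .
\]
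Since $c_n(1/n+1/H)=1$, identity \eqref{eq:dual} follows. In the same way $pQ=\|M_0\|^2\ge0$, where $M_0$ is the analogue of $M_I$ for the reference sample.

Exchangeability in time gives
\begin{equation}\label{eq:exch}
\E u_a=0,\qquad\E u_au_{a'}^\top=\E\ip{u_a}{u_{a'}}\,P/n .
\end{equation}
Under permutations of the $n+1$ times, $\mathcal V_n$ is the sum of two inequivalent irreducible representations. They have shapes $(n,1)$ and $(n-1,2)$ and dimensions $d_{n,1}$ and $d_{n,2}$; the second is absent if $n=2$. By Schur's lemma, $\Omega_n$ is scalar on each. The first is $\{P\operatorname{diag}(y)P:y\perp\mathbf1\}$, and
\[
\|P\operatorname{diag}(y)P\|^2=\frac{n-1}{n+1}\|y\|^2,\qquad\ip{uu^\top}{P\operatorname{diag}(y)P}=\sum_ty_tu_t^2 .
\]
Projecting $M_I$ onto this space gives the first eigenvalue formula. The second is $\E\|M_I\|^2/p$.

For nonsingularity, suppose $\ip{G}{M_I}+\ip{G'}{M_{I'}}=0$ almost surely, with $G,G'$ in the corresponding spaces $\mathcal V$. The blocks are independent and centered, so the same identity holds for one block. It reads
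\[
\sum_{a=1}^m\{f_G(x^a)+f_{G'}(x^a)\}=0,\qquad f_G(x)=\frac{x_I^\top Gx_I}{x_I^\top Px_I},
\]
where $x^a$ is the time series of coordinate $a$ and $f_{G'}$ is defined from $I'$. A rational function that vanishes on a set of positive Lebesgue measure vanishes identically. So $f_G+f_{G'}$ is constant. By symmetry, assume that there is $t\in I\setminus I'$. Then $f_G$ does not depend on $x_t$, and letting $x_t\to\infty$ shows that it is constant. Thus $G$ is a traceless multiple of $P$, so $G=0$. Then $f_{G'}$ is constant and $G'=0$. In particular, $\Omega_n$ is nonsingular. \qed

\subsection{Proof of Theorem~\ref{thm:high}}

By passing to subsequences, we may assume that each of $H$ and $w$ is a finite constant or tends to infinity. For block $k$, let
\[
\xi_k=\sum_{a=1}^m(u_{ka}u_{ka}^\top-P/n),\qquad\eta_k=\sum_{a=1}^mu_{ka}v_{ka}^\top .
\]
Then $M_I=\sum_k\xi_k$, $C_I=\sum_k\eta_k$ and $\|\xi_k\|,\|\eta_k\|\le m$. We write $\P_*$ for probability given the reference sample.

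For fixed $n\ge2$, let $d$ be the multiplicity of $\lambda_n$. Conditioning on the component with the smaller weight, if there is one, shows that
\begin{equation}\label{eq:chi}
\P(Q_n\ge x)\sim C_nx^{d/2-1}e^{-x/(2\lambda_n)}\qquad(x\to\infty).
\end{equation}
The vector $(u_1,\dots,u_m)$ has a density on a product of spheres, so the matrix $(\E\ip{u_a}{u_{a'}})$ is positive definite. Hence $c\le\gamma_n\le m$, uniformly in $H$.

We use \eqref{eq:Z} in the following form. Suppose the dimension is fixed, the covariance is bounded, and the summands are $O(p^{-1/2})$. For any $A$, outside an event of probability $O(e^{-Az})$, we have $\|X-Z\|=O(z/\sqrt p)$ and $\|Z\|^2=O(z)$. Since $z^3=o(p)$, the values of any fixed quadratic form at $X$ and $Z$ then differ by $o(1)$.

\step{Step 1: typical reference samples.}
Split the blocks into three groups of size $L/3+O(1)$. The vector $(v_{ka},\,v_{ka}v_{ka'}^\top,\,\ip{v_{ka}}{v_{ka'}})_{a,a'\le m}$ has norm bounded uniformly in $H$. Let $\mathcal G$ be the event that its centered sum over each group has norm at most $p^{2/3}$. The expected norm is $O(\sqrt p)$, so the bounded differences inequality gives
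\begin{equation}\label{eq:good}
\P(\mathcal G^c)\le3\exp(-cp^{1/3}).
\end{equation}

\step{Step 2: one short window.}
Fix $n\ge2$, and put $G=M_I/\sqrt p$ and $V=\|C_I\|^2/p$. We show that, uniformly on $\mathcal G$ and for $cz\le x\le Cz$,
\begin{equation}\label{eq:one}
\P_*(\|G\|^2-2V\ge x)\sim\Big(1+\frac{2\gamma_n}{nH\lambda_n}\Big)^{-nH/2}\P(Q_n\ge x).
\end{equation}

Suppose first that $H$ is constant. Under $\P_*$, the vector $(M_I,C_I)/\sqrt p$ is a sum of independent centered vectors of norm $O(p^{-1/2})$. By \eqref{eq:exch}, on $\mathcal G$ its covariance is within $O(p^{-1/3})$ of the nonsingular operator $\Omega_n\oplus\{\gamma_n/(nH)\}\Id_{nH}$. Passing to this covariance multiplies the coupled Gaussian vector by $\Id+O(p^{-1/3})$. When $\|Z\|^2=O(z)$, this changes a quadratic form by $o(1)$. Up to an additive error $O(e^{-Az})$, the left side of \eqref{eq:one} therefore lies between two probabilities of the form
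\[
\P\big(Q_n\ge x+2\gamma_n\chi^2_{nH}/(nH)+o(1)\big).
\]
Now \eqref{eq:one} follows from \eqref{eq:chi} and dominated convergence.

Suppose next that $H\to\infty$. The coupling gives $\P(\|G\|^2\ge x)\sim\P(Q_n\ge x)$, and the factor in \eqref{eq:one} is $e^{-\gamma_n/\lambda_n}+o(1)$. Since $V\ge0$, it suffices to show that for each $s>0$,
\begin{equation}\label{eq:V}
\P_*(\|G\|^2\ge x,\ |V-\gamma_n|>s)=o(\P(Q_n\ge x)).
\end{equation}

For $\|\theta\|\le C\sqrt z$, let $\P_\theta$ have density proportional to $e^{\ip\theta G}$ with respect to $\P_*$. The blocks stay independent, and each has density $1+O(\sqrt{z/p})$ with respect to its original law. Let $\mathcal J$ be a union of one or two groups, and put $V_{\mathcal J}=\|\sum_{\mathcal J}\eta_k\|^2/p$. On $\mathcal G$,
\[
\Big\|\E_\theta\sum_{\mathcal J}\eta_k\Big\|\le C\sqrt{z/p}\;p^{2/3}=o(\sqrt p).
\]
The squared norm of the centered sum has mean $p\gamma_n|\mathcal J|/L+o(p)$ and variance at most $C(p+\|B\|^2)$. On $\mathcal G$ we have $\|B\|=\|\sum v_iv_i^\top\|\le p/\sqrt H+Cp^{2/3}=o(p)$. So the event $\mathcal E=\{|V_{\mathcal J}-\gamma_n|\mathcal J|/L|>s/6\}$ satisfies $\sup_\theta\P_\theta(\mathcal E)\to0$.

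Now $V$ is the sum of the three two-group values of $V_{\mathcal J}$ minus the sum of the three one-group values. Also, by \eqref{eq:chi}, the region $\|G\|^2\ge x+A$ has relative weight $O(e^{-cA})$ for fixed $A$. So \eqref{eq:V} follows once we prove, for $cz\le x\le Cz$, that
\begin{equation}\label{eq:shell}
\P_*(x\le\|G\|^2\le x+1,\ \mathcal E)\le Cx^{d/2-1}e^{-x/(2\lambda_n)}\sup_\theta\P_\theta(\mathcal E).
\end{equation}

Cover the shell by unit lattice cubes in $\mathcal V_n$. For a cube with center $y$, take $\theta=\Omega_n^{-1}y$. Then $\log\E e^{\ip\theta G}=\ip\theta{\Omega_n\theta}/2+O(z^{3/2}/\sqrt p)$. On the part of the shell in this cube,
\[
\frac{d\P_*}{d\P_\theta}\le Ce^{-\ip G{\Omega_n^{-1}G}/2}\le Ce^{-x/(2\lambda_n)-c\|y_\perp\|^2},
\]
where $y_\perp$ is the component of $y$ orthogonal to the top eigenspace of $\Omega_n$. On the same set, $2\ip yG=\|G\|^2+\|y\|^2+O(1)$ lies in an interval of bounded length. A group outside $\mathcal J$ is independent of $\mathcal E$, and its contribution to $\ip yG$ has variance of order $x$. By the Berry--Esseen theorem, the interval has $\P_\theta$-probability $O(x^{-1/2})$ given the other groups. Finally, the sum of $e^{-c\|y_\perp\|^2}$ over the cubes is $O(x^{(d-1)/2})$. These three bounds give \eqref{eq:shell}.

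\step{Step 3: two short windows.}
Put $\vartheta_n=1/(c_n\lambda_n)=(1+n/H)/(n\lambda_n)$ and $\vartheta=\min_{2\le n\le\ell}\vartheta_n$. Under (ii) or (iii), estimate \eqref{eq:lam} below shows that $\ell$ is bounded. By \eqref{eq:chi}, $\Gamma(0)=e^{-\vartheta z+o(z)}$, with $c\le\vartheta\le C$. For fixed $n$ with $\ell<n\le w$, the definition of $\ell$ gives $\vartheta_n\ge\vartheta_\ell+c$.

Fix a finite $n_0$ with $\ell\le n_0\le w$, and a constant $q_0$. By \eqref{eq:dual} and \eqref{eq:one}, the following hold uniformly on $\mathcal G\cap\{Q\le q_0\}$. The alarm probabilities of orders $2,\dots,\ell$ add up to $(1+o(1))\Gamma(Q)$. Those of orders $\ell+1,\dots,n_0$ are $o(\Gamma(0))$. Order one raises no alarm, since then $M_I=0$.

Let $I\ne I'$ have orders $n,n'\in[2,n_0]$, and let $X=(M_I/\sqrt{p\lambda_n},\,M_{I'}/\sqrt{p\lambda_{n'}})$. Each half of $X$ has covariance at most $\Id$. For a unit vector $(y,y')$, the variances of $X$ in the directions $(y,y')$ and $(y,-y')$ therefore add up to at most two. Both are positive by Lemma~\ref{lem:dual}. So the top eigenvalue $\varrho$ of the covariance of $X$ is less than two. On $\{Q\le q_0\}$, the event $E_I\cap E_{I'}$ implies $\|X\|^2\ge4\vartheta z-C$. The coupling gives
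\[
\P_*(E_I\cap E_{I'})\le e^{-2\vartheta z/\varrho+o(z)}=o(\Gamma(0)).
\]
Disjoint windows are independent under $\P_*$. Let $T_0$ be the stopping time with window size $n_0$. By \eqref{eq:AGG}, uniformly on $\mathcal G\cap\{Q\le q_0\}$,
\begin{equation}\label{eq:T0}
\P_*(\Gamma(Q)T_0>s)\to e^{-s}.
\end{equation}
If $w$ is constant, we take $n_0=w$ and skip the next step.

\step{Step 4: long windows.}
Assume (ii) or (iii), and standardize the coordinates. Let $m_2$ and $m_4$ be the central moments of $n+1$ observations of one coordinate. The sample kurtosis $m_4/m_2^2$ is always at most $n+1$, and it is at most $4m_4$ when $m_2\ge1/2$. Also $\E m_4\le C$ and $\P(m_2<1/2)\le C/n$. So its mean is bounded, and Lemma~\ref{lem:dual} gives
\begin{equation}\label{eq:lam}
\lambda_n\le C/n^2 .
\end{equation}

Let $A_{ij}=\ip{u_i}{u_j}$, and let $\rho_{ij}$ be the population correlation. The variable $A_{ij}$ is bounded, and it is a smooth function of five sample moments near their means. Hence $|A_{ij}-\rho_{ij}|$ is at most a constant times their largest deviation. This gives
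\begin{equation}\label{eq:corrtail}
\E[n(A_{ij}-\rho_{ij})^2]\le C,\qquad\P(n(A_{ij}-\rho_{ij})^2>y)\le Ce^{-cy}.
\end{equation}
The first bound needs four moments. The second holds for sub-Gaussian data, by Bernstein's inequality.

Expand the squares for pairs in different blocks. For pairs in the same block, use $(A_{ij}-B_{ij})^2\le2(A_{ij}-\rho_{ij})^2+2(B_{ij}-\rho_{ij})^2$. This yields $S_I\le p^2/2+U_I+U_I'+Y$, where
\begin{gather*}
U_I=\sum_{k<l}c_n\big(\ip{\xi_k}{\xi_l}-2\ip{\eta_k}{\eta_l}\big),\qquad
U_I'=2n\sum_{\text{same block}}(A_{ij}-\rho_{ij})^2,\\
Y=H\Big|\sum_{\text{different blocks}}(B_{ij}^2-1/H)\Big|+2H\sum_{\text{same block}}(B_{ij}-\rho_{ij})^2 .
\end{gather*}
The variable $Y$ does not depend on $I$. Its first term has second moment at most $Cp^2H^2\lambda_H$. So $\E Y\le Cp$ by \eqref{eq:lam} and \eqref{eq:corrtail}.

The sum $U_I$ is a degenerate U-statistic in the pairs $(\xi_k,\eta_k)$. The covariance operators of $\xi_k$ and $\eta_k$ have norms at most $C/n^2$ and $C/(nH)$. Its kernel therefore satisfies
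\[
\|h\|_{\rm op}\le C/n,\qquad\|h\|_2\le\sup_x\|h(x,\cdot)\|_2\le C .
\]
The sum $U_I'$ has $L$ independent nonnegative terms of bounded mean. The maxima in the two moment inequalities have $L^r$ norm $O(w)$ under (ii). Under (iii), they have $L^r$ norm $O(r+\log p)$ by \eqref{eq:corrtail}. Take $r=A_0z$, with a constant $A_0>2\vartheta+1$. Uniformly in $n_0<n\le w$,
\[
\|U_I+U_I'\|_r\le(CA_0/n_0+o(1))\,pz .
\]
Fix $n_0$ so large that this is at most $pz/(2e)$. Then $\P(U_I+U_I'\ge pz/2)\le e^{-A_0z}$.

There are at most $t^2$ windows in $[1,t]$. So the probability that a window of order above $n_0$ raises an alarm by time $t=s/\Gamma(0)$ is at most
\[
C/z+t^2e^{-A_0z}=o(1).
\]

Since $\E Q\le m$, we may let $q_0\to\infty$ in \eqref{eq:T0}. In all three cases (i)--(iii), we conclude that
\begin{equation}\label{eq:cond}
\P_*(\Gamma(Q)T>s)\to e^{-s}\quad\text{in probability}.
\end{equation}
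This proves the exponential limit. By the union bounds in Steps 3 and 4, with probability tending to one no order above $\ell$ raises an alarm by time $s/\Gamma(0)$. This proves the last assertion of the theorem.

\step{Step 5: uniform integrability.}
On $\mathcal G$, \eqref{eq:one} and $Q\ge0$ show that some order $n\le\ell$ has $\P_*(E_I)\ge c\Gamma(0)$. Using disjoint windows, we get $\E_*[(\Gamma(0)T)^2]\le C$ on $\mathcal G$.

We next show that $\P_*(E_I)\ge e^{-Cz}$ for $n=2$ and \emph{every} reference sample. Fix a nonzero $G_0\in\mathcal V_2$. Let $\varphi_k$ be the residual of $\ip{G_0}{\xi_k}$ after $L^2$ projection onto the entries of $u_{k1},\dots,u_{km}$. It is bounded and centered.

The residual is not zero. Otherwise $\sum_au_a^\top G_0u_a$ would equal a linear function on a set of positive measure in a product of circles, and hence everywhere by analyticity. One side is even and the other is odd, so both would vanish. This would force $G_0=0$.

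Let $\P'$ have density $\prod_k(1+A\sqrt{z/p}\,\varphi_k)$ with respect to $\P_*$. Under $\P'$, the $\eta_k$ are still independent and centered, so $\E'\|C_I\|^2\le mp$. The variable $\ip{G_0}{M_I}$ has mean $cA\sqrt{pz}$ and variance $O(p)$. By \eqref{eq:dual}, $\P'(E_I)\ge1/2$ for a large constant $A$. The density has second moment at most $e^{Cz}$, so the Cauchy--Schwarz inequality gives the claimed bound.

With \eqref{eq:good} and $z=o(p^{1/3})$, we obtain $\E[T^2;\mathcal G^c]\le\exp(Cz-cp^{1/3})\to0$. Thus $\Gamma(0)T$ is bounded in $L^2$.

\step{Step 6: the mean.}
Let $f(q)=\Gamma(0)/\Gamma(q)$ for $q\ge0$. These functions are uniformly Lipschitz and satisfy $e^{-Cq}\le f(q)\le1$. By \eqref{eq:cond} and Step 5,
\[
\Gamma(0)\,\ARL(T)=\E f(Q)+o(1).
\]
If $H$ is constant, $Q=\|M_0\|^2/p$ converges in law to $Q_H$ by the central limit theorem. If $H\to\infty$, then $Q$ and $Q_H$ have the same mean, and both have variance $O(\lambda_H+1/p)$. This tends to zero without any moment condition, because Lemma~\ref{lem:dual} gives $\lambda_H\le m/H$ for $H\ge4$. In both cases $\E f(Q)=\E f(Q_H)+o(1)$. Finally, $\E f(Q_H)\ge e^{-Cm}$ by Jensen's inequality, so $\ARL(T)\sim\E[1/\Gamma(Q_H)]$. \qed

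\subsection{Proof of Corollary~\ref{cor}}

For $m=1$ we have $\gamma_n=1$. Lemma~\ref{lem:dual} gives $\lambda_2=1/4$ and, for $n\ge3$,
\[
n\lambda_{n,1}=\frac{k_n-1}{n-1},\qquad
n\lambda_{n,2}=\frac{2n}{(n+1)(n-2)}\Big(\frac{n-1}n-\frac{k_n-1}{n-1}\Big).
\]
The first quantity is below $2\lambda_2=1/2$ exactly when $k_n<(n+1)/2$. The second is below $1/2$ for $n=3$ when $k_3>5/3$, for $n=4$ when $k_4>11/8$, and always for $n\ge5$. Hence $\ell=2$.

Since $Q_2=\chi^2_2/4$, the term $n=2$ of \eqref{eq:Gamma} equals $e^{-(2+4/H)z}(1+4/H)^{-H}e^{2q}$. This gives \eqref{eq:closed}. For a general $F$ the other terms are nonnegative, which gives the upper bound. As $H\to\infty$, $Q_H\to1$ in probability, so $A_H\to e^4e^{-2}=e^2$.

For Gaussian data, $k_n=3n/(n+2)$, which satisfies the three conditions. Then $\Omega_n$ is scalar with eigenvalue $2/\{n(n+2)\}$, and
\[
Q_H=\frac{2}{H(H+2)}\,\chi^2_{(H-1)(H+2)/2}.
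\]
The Laplace transform of the chi-square law gives the stated value of $A_H$. \qed

\end{document}
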